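\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\sqrt{\varepsilon}}
\newcommand{\W}{\mathcal W}
\newcommand{\Sop}{\mathcal S}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Silence Beyond the Folded Saddle-Node: An Optimal Lower Bound on the Amplitude Needed for Bursting in the Slowly Forced FitzHugh--Nagumo Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the onset of bursting in the FitzHugh--Nagumo model with small timescale ratio $\eps$ and sinusoidal input of frequency $\omega\le\delta_0\eps$, where $\delta_0$ is a small constant. Melland, Curtu and Aminzare explained spike-adding in this model by a folded node and a folded saddle, which are born when an effective amplitude $R$ exceeds a value $\mu$. We prove that these singularities are not sufficient for spiking. If $\eta<\eta_*\approx0.657$ and $\eps$ is small, then every solution stops spiking whenever $R\le\mu+\eta\se$, uniformly in $\omega$. The number $\eta_*$ solves an explicit equation that contains no parameter of the model. Next, we show that it cannot be increased. For $R=\mu+\eta\se$ with fixed $\eta>\eta_*$, and for all $(\eps,\omega)$ outside a set whose relative measure vanishes as $\eps\to0$, every solution eventually fires at least $\lfloor c\,\eps^{5/4}/\omega\rfloor$ spikes per period, with $c>0$. For $\omega$ of order $\eps^{3/2}$ and outside this set, the spike count therefore passes from zero to at least order $\eps^{-1/4}$ as $\eta$ crosses $\eta_*$.
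\end{abstract}

\textbf{MSC codes} 34E15, 34E17, 34C25, 34M60, 92C20.

\section{Introduction}

An excitable cell driven by a slow periodic current can respond with one burst of spikes per cycle. Melland, Curtu and Aminzare \cite{MCA} studied this response in the FitzHugh--Nagumo (FHN) model, mainly for frequencies $\omega=O(\eps^{3/2})$. They computed the curve $R=\mu$ on which a folded node and a folded saddle appear, and used the associated canards to interpret a numerical spike-adding diagram. They did not derive the boundaries in that diagram analytically. They named the delay before the first spike as one obstacle, and left its relation to a nearby delayed Hopf bifurcation for future work.

In this paper we ask how accurately the folded singularities locate the first boundary, the one between silence and spiking. Two answers suggest themselves. The limit $\eps\to0$ gives $R=\mu$, and freezing the input gives a Hopf bifurcation at $R=\mu+O(\eps)$. We show that both are wrong by a term of order $\se$, and we find its coefficient.

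The closest earlier work is that of Vo and Wechselberger \cite{VW} on the folded saddle-node of type I. Using blow-up and complex time, in the scaling that we also use, they proved the local existence of canards, faux canards and their concatenations, together with a delayed loss of stability. Folds of primary canards under small-amplitude forcing were located in \cite{Burke,WVK}, and the interaction of canards with a delayed Hopf bifurcation was studied in \cite{LRV}. The delay itself is classical \cite{N87}, also for FHN \cite{BER,Su}. Neishtadt \cite{N26} recently determined the maximal delay for a fixed fast system whose critical eigenvalues remain simple in the relevant complex domain. In our problem the fast system degenerates as $\eps\to0$ and the eigenvalues collide; a collision after a Hopf point is studied in \cite{Benoit}. To our knowledge, the spiking threshold has not been determined before.

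We make three contributions, all for small $\eps$ and $\omega\le\delta_0\eps$. First, every solution falls silent if $R\le\mu+\eta\se$ with fixed $\eta<\eta_*$, however slow the input is (Theorem~\ref{T1}). Second, this constant is optimal: for fixed $\eta>\eta_*$, $R=\mu+\eta\se$ and $\omega\ll\eps^{5/4}$, every solution bursts, unless $(\eps,\omega)$ lies in a set of vanishing relative measure (Theorem~\ref{T2}). Third, under the same restrictions and for $\eta\le1$, we obtain the phase of the first spike.

The paper is organized as follows. Sec.~\ref{S2} introduces the model and the constant $\eta_*$. Sec.~\ref{S3} contains the fast-slow analysis. We prove the lower bound in Sec.~\ref{S4} and its optimality in Sec.~\ref{S5}. Sec.~\ref{S6} discusses the results, and the Appendix collects the standard estimates that we use.

\section{The forced FHN model and the threshold constant}\label{S2}

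Consider
\begin{equation}\label{fhn}
\frac{dx}{dt}=x-\frac{x^3}{3}-y-a+E\sin\omega t,\qquad \frac{dy}{dt}=\eps(x-by),\qquad \omega=\eps\delta .
\end{equation}
We fix $a$ and $b$ with $0<b<1$ and $\mu:=b(a+2/3)-1>0$. This includes the values $a=0.875$, $b=0.8$ of \cite{MCA}. As in that paper, set
\[
u=x+1,\quad v=y+a+\tfrac23-E\sin\omega t,\quad F(u)=u^2-\tfrac13u^3,\quad R=E\sqrt{b^2+\delta^2}.
\]
Let $\theta=\omega t-\arctan(b/\delta)$, and let a prime denote differentiation in the slow time $\tau=\eps t$. Then
\begin{equation}\label{uv}
\eps u'=F(u)-v,\qquad v'=u-bv-g,\qquad \theta'=\delta,\qquad g=R\cos\theta-\mu .
\end{equation}
The velocity $w=u'$ satisfies
\begin{equation}\label{w}
\eps w'=-p(u)w-Q(u)+g,\qquad p(u)=u^2-2u+\eps b,\quad Q(u)=u-bF(u).
\end{equation}
Note that $dQ/du\ge1-b$, and that $Q(u)\le u$ for $u\le3$. Following \cite{MCA}, a \emph{spike} is an upward crossing of $x=1$, that is, of $u=2$. We write
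\[
R=\mu+\eta\se,\qquad \ell=(2/\mu)^{1/2}\eps^{1/4},\qquad \theta=\ell s .
\]
For fixed $\eta>0$, bounded $\delta$ and small $\eps$, the parameters lie in Region II of \cite{MCA}. The folded node and the folded saddle are then at $s=\mp\sqrt\eta+o(1)$.

Two integrals govern the problem. Put $c(s)=\eta-s^2$ and $q(r)=2r\sqrt{r^2+\eta}$, and define
\begin{equation}\label{I}
I(\eta)=\int_0^\infty\Big(\sqrt{1+q(r)^2}-q(r)\Big)\,dr,\qquad
\Lambda(s)=\int_{-\sqrt\eta}^{s}\min\re\lambda\quad(|s|\le\sqrt\eta).
\end{equation}
The minimum is over the two roots of
\begin{equation}\label{char}
\lambda^2-2c(s)\lambda+1=0 .
\end{equation}
If $\eta\le1$, both roots have real part $c(s)$ for $|s|\le\sqrt\eta$, so $\Lambda(s)=\frac23\eta^{3/2}+\eta s-\frac13s^3$.

\begin{proposition}[The threshold constant]\label{Pconst}
The equation
\begin{equation}\label{star}
I(\eta_*)=\tfrac43\,\eta_*^{3/2}
\end{equation}
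has a unique positive solution, and $\eta_*<1$. For $0<\eta<\eta_*$ we have $\Lambda(\sqrt\eta)<I(\eta)$. For $\eta>\eta_*$ there is a unique $s_\eta\in(-\sqrt\eta,\sqrt\eta)$ with $\Lambda(s_\eta)=I(\eta)$.
\end{proposition}

\begin{proof}
Let $\eta\ge1$. In the open second quadrant $\im c>0$, so \eqref{char} has exactly one root $\lambda(s)$ of modulus less than one. This root is holomorphic, continuous up to the boundary, and $O(|s|^{-2})$. On the curve $s=-\sqrt{r^2+\eta}+ir$, $r\ge0$, we have $c=iq$ and $\re(\lambda\,ds)=(\sqrt{1+q^2}-q)\,dr$. On the imaginary axis $\lambda$ is real, so $\re(\lambda\,ds)=0$. Cauchy's theorem gives $I(\eta)=\Lambda(0)=\frac12\Lambda(\sqrt\eta)$. In particular $I(1)=\frac23$.

All the claims follow, because $I$ is positive, continuous and decreasing on $[0,\infty)$, and $\Lambda$ is strictly increasing in $s$.
\end{proof}

Numerical evaluation gives $\eta_*\approx0.657$. The proofs do not use this value.

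\section{Fast-slow analysis near the peak of the input}\label{S3}

\subsection{A trapping region}

Assume $0\le R\le\mu+1$ and $\eps\le1$. By \eqref{uv},
\[
\tfrac12(\eps u^2+v^2)'=u^3-\tfrac13u^4-bv^2-gv\le C-\tfrac b2(\eps u^2+v^2).
\]
This eventually bounds $v$, and the first equation of \eqref{uv} then bounds $u$. So there is $M=M(a,b)$ such that every solution eventually satisfies $|u|,|v|\le M$. We call a solution \emph{settled} if these bounds hold for all $\theta\ge-3\pi/2$. By periodicity, it suffices to study settled solutions on $-\pi\le\theta\le\pi$. Since $(v-\eps bu)'=Q(u)-g$, they satisfy
\begin{equation}\label{mean}
\Big|\int(Q(u)-g)\,d\tau\Big|\le4M
\end{equation}
on every time interval. Let $k=\max_{[-M,0]}dQ/du\ge1$ and $K=4k^2$, and define
\[
\W=\{w\le k,\quad u\le-k\se,\quad u+\se\,w\le-k\se\}.
\]

\begin{proposition}[Trapping]\label{Ptrap}
There is $\delta_0=\delta_0(a,b)>0$ such that, for small $\eps$ and $\delta\le\delta_0$, a settled solution lies in $\W$ at $\theta=-\pi$ and cannot leave $\W$ while $g\le-K\se$.
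\end{proposition}

\begin{proof}
On $[-M,0]$ we have $p\ge2|u|$ and $|Q|\le k|u|$. On the face $w=k$ this gives $\eps w'\le g<0$. On the face $u+\se w=-k\se$ we have $0\le w\le k$ and $|u|\le2k\se$, so
\[
(u+\se w)'\le k+2k^2-K<0 .
\]
The third inequality in $\W$ reads $\se u'\le-k\se-u$, and therefore preserves the second. This proves invariance.

For $-3\pi/2\le\theta\le-\pi$ we have $g\le-\mu$. Define $\kappa>0$ by $Q(-\kappa)=-\mu/2$. By \eqref{mean}, every slow-time interval of length $9M/\mu$ in this range contains a point with $u<-\kappa$. Follow the solution backward from such a point for as long as $w>1$. Within time $M$ we reach a point with $u<-\kappa$ and $w\le1$, which lies in $\W$. There is enough time for this if $\delta_0$ is small.
\end{proof}

\subsection{The rescaled and frozen systems}

From now on we consider sequences of parameters and of settled solutions with
\begin{equation}\label{seq}
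\eps_j\to0,\qquad0<\delta_j\le\delta_0,\qquad\eta_j\to\eta\ge-K .
\end{equation}
We drop the index, pass to subsequences freely, and let $o(1)$ refer to $j\to\infty$. The function $c(s)$ is formed with the limiting $\eta$. Put
\[
U=u/\se,\qquad Z=(U,w),\qquad h=(\mu/2)^{1/2}\,\delta\,\eps^{1/4}\to0 .
\]
Then \eqref{w} becomes
\begin{equation}\label{scaled}
hU_s=w,\qquad hw_s=(2w-1)U+\frac{g}{\se}+\se\big(bU^2-(U^2+b)w\big)-\frac{\eps b}{3}U^3 .
\end{equation}
The right-hand side is entire in $(U,w,s)$, and $g/\se\to c(s)$ locally uniformly in $\mathbb C$. In the time $s/h$, the limit near a fixed $s$ is the \emph{frozen system}
\begin{equation}\label{frozen}
\dot U=w,\qquad\dot w=(2w-1)U+c .
\end{equation}
This is the rescaled system at a canard point \cite{KS}. Its equilibrium is $Z_0(s)=(c(s),0)$. The Jacobian $A(s)$ at $Z_0(s)$ has characteristic equation \eqref{char}. Since $2c=\lambda+1/\lambda$, \emph{the real parts of both eigenvalues have the sign of $\re c(s)$}, also for complex $s$.

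Along an arc $s=\gamma(r)$ we write $m_-\le m_+$ for the real parts of the eigenvalues of $(d\gamma/dr)A(\gamma)$. To \emph{compare} two solutions along the arc means to apply the estimate (L1) of the Appendix to their difference. By (L1), the difference grows at most at the rate $(m_++o(1))/h$.

\begin{proposition}[The frozen system]\label{Pfrozen}
Let $c>0$. An orbit of \eqref{frozen} that starts in $w<\frac12$ tends to $(c,0)$ in backward time. An orbit that starts in $w\ge\frac12$ enters $\{U>0,\ w>5\}$ and is unbounded in forward time. For $c<0$ the same holds with $U$ and time reversed.
\end{proposition}

\begin{proof}
The function $V=\frac12(U-c)^2-\frac12w-\frac14\log(1-2w)$ is proper on $w<\frac12$, and $\dot V=2cw^2/(1-2w)$. LaSalle's principle gives the first claim. The half-plane $w\ge\frac12$ is forward invariant. There $\dot U\ge\frac12$, and $\dot w\le c$ while $U\le0$, whereas $\dot w\ge c$ once $U\ge0$. This gives the second claim. The last follows from the symmetry that reverses $U$, $c$ and time.
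\end{proof}

Let $X_0=(\max(\eta,0)+K+1)^{1/2}$. For large $j$ we have $g\le-K\se$ on $\ell X_0\le|\theta|\le\pi$.

\begin{proposition}[Approach to the peak]\label{Papproach}
After $\delta_0(a,b)$ is decreased if necessary, settled solutions satisfy $Z(s_0)\to Z_0(s_0)$ for each fixed $s_0\le-X_0$.
\end{proposition}

\begin{proof}
The solution lies in $\W$ for $-\pi\le\theta\le-\ell X_0$. We need a barrier on the other side. Let
\[
P=4\mu(1-\cos\theta),\qquad\xi=u+P,\qquad\zeta=\xi+\se\,\xi' .
\]
For large $j$ we have $P+g\ge P/2-(K+o(1))\se$.

On $-\pi\le\theta\le-\pi/2$ we have $P\ge4\mu$, so $\xi\le\mu$ implies $Q(u)-g\le\xi-(P+g)\le-\mu/2$. By \eqref{mean}, $\xi>\mu$ somewhere in each interval of length $9M/\mu$. Going backward while $\xi'<-1$, we reach within time $M+8\mu$ a point with $\xi>\mu$ and $\xi'\ge-1$. Thus $\xi$ and $\zeta$ are both positive at some point of this range, if $\delta_0$ is small.

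The inequality $\zeta\ge0$ preserves $\xi\ge0$. At a point with $\zeta=0$ and $\xi\ge0$, equation \eqref{w} and $-Q(u)\ge P-\xi$ give
\[
\se\,\zeta'\ge(p/\se-2)\xi+P+g-p|P'|-\eps|P''| .
\]
Here $2\se\le p\le(8\mu+2)P+\eps$ and $|P'|\le4\mu\delta$. If $4\mu(8\mu+2)\delta_0\le\frac14$, the right-hand side is at least $P/4-(K+o(1))\se$. This is positive for $-\pi\le\theta\le-\ell X_0$. So up to $s=-X_0$ we have
\[
-P\le u\le0,\qquad-P/\se-4\mu\delta\le w\le k .
\]

In particular, $Z$ is uniformly bounded on $[s_0-2,s_0]$. Near $s_0-1$, a subsequence converges in the time $s/h$ to a bounded complete orbit of \eqref{frozen} with $c<0$. By Proposition~\ref{Pfrozen}, this orbit lies in $w<\frac12$ and tends to the equilibrium. Hence $Z-Z_0\to0$ at some points $s_j\to s_0-1$. We have $m_+<0$ from there to $s_0$, and $Z_0$ solves \eqref{scaled} up to $o(1)$. Comparison with $Z_0$ finishes the proof.
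\end{proof}

\subsection{A polynomial approximate solution}

With $\nu=\se$, equation \eqref{w} can be written as $u=\Sop u$, where
\[
\Sop u=(\mu+\eta\nu)\cos\theta-\mu+bF(u)+\delta F(u)_\theta-b\nu^2\delta u_\theta-\nu^2\delta^2u_{\theta\theta}.
\]
For a power series $u=\sum u_n\theta^n$, let $\|u\|=\sum|u_n|\rho^n$, and let $\Pi_Nu$ be its part of degree at most $N$.

\begin{proposition}[Truncated equation]\label{Ppoly}
Given $\eta_1>0$, let $B_0=4\eta_1+2\mu$. There are $\alpha,\rho_0>0$ with the following property. Suppose that $|\eta|\le\eta_1$, $\rho\le\rho_0$ and $N\ge2$, and that $\nu,\delta\in\mathbb C$ satisfy $|\nu|\le\rho^2$ and $|\delta|\le\alpha/(N\rho)$. Then $\Pi_N\Sop$ maps the ball $\|u\|\le B_0\rho^2$ into itself with Lipschitz constant at most $\frac12$. Its fixed point $\tilde u$ is holomorphic in $(\nu,\delta)$, and
\[
|\tilde u-\Sop\tilde u|\le C\rho^22^{-N}\qquad\text{for }|\theta|\le\rho/2 .
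\]
\end{proposition}

\begin{proof}
The norm is submultiplicative, and $\|\delta^i\Pi_N\partial_\theta^i\|\le(2\alpha/\rho^2)^i$ for $i=1,2$. For small $\rho$, the map $F$ has Lipschitz constant at most $3B_0\rho^2$ on the ball. So $\Pi_N\Sop$ has Lipschitz constant at most $3B_0\rho^2+6\alpha B_0+2\alpha\rho^2+4\alpha^2$, which is at most $\frac12$ for small $\alpha$ and $\rho_0$. Also $\|\Sop0\|\le B_0\rho^2/2$. The fixed point is a uniform limit of iterates that are holomorphic in $(\nu,\delta)$.

Finally, $\tilde u$ and $F(\tilde u)$ have degree at most $3N$, so $\|\Sop\tilde u\|\le C\rho^2$. The residual $(\Pi_N-1)\Sop\tilde u$ has only terms of degree greater than $N$.
\end{proof}

Take $\rho$ to be a large fixed multiple of $\ell$, and take $N=\lfloor\alpha/(\delta\rho)\rfloor$, which is of order $1/h$. Then $\tilde U(s)=\tilde u(\ell s)/\se$ is bounded on a large disc. Cauchy's estimates and the equation give $\tilde U=c(s)+o(1)$ on a smaller one. Thus, on any prescribed disc,
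\begin{equation}\label{quasi}
\tilde Z=(\tilde U,h\tilde U_s)=Z_0+o(1)\ \text{ solves \eqref{scaled} up to }O(e^{-c_0/h})
\end{equation}
for some $c_0>0$. This is a form of Neishtadt's exponentially accurate slow curve \cite{N87}.

\subsection{Two solutions in complex time}

The delay will be read off from the mismatch of two solutions, as in \cite{DD}. Let $\eta>0$. The set $\re c=0$ consists of the two branches
\[
\Gamma_\pm:\quad s=\pm\sqrt{r^2+\eta}+ir,\qquad r\in\mathbb R .
\]
Between them $\re c>0$, and outside them $\re c<0$. On $\Gamma_\pm$ we have $c=\mp iq(r)$, and the eigenvalues are purely imaginary with product one. Hence $m_-<0<m_+$ along both branches. Explicitly,
\begin{equation}\label{rates}
m_\pm(r)=\pm\sqrt{1+q(r)^2}-q(r)\qquad\text{on }\Gamma_- .
\end{equation}
For $Y>1+\sqrt\eta$, the curve $\Gamma_-$ cuts the rectangle $|\re s|\le2Y$, $|\im s|\le Y$ into a closed left part $\Omega_-$ and a closed right part $\Omega_+$.

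\begin{proposition}[Left and right solutions]\label{Ptwo}
Fix $\eta>0$ and $Y>1+\sqrt\eta$.

i) A settled solution $Z$ extends holomorphically to a neighborhood of $\Omega_-$, and there $Z=Z_0+o(1)$.

ii) There is a holomorphic solution $Z^+=Z_0+o(1)$ of \eqref{scaled}, not necessarily real, on a neighborhood of $\Omega_+$.

The neighborhoods do not depend on $j$.
\end{proposition}

\begin{proof}
i) Choose $X$ much larger than $Y$ and $X_0$. For $|r|\le Y+1$, join $-2X$ to $-X+ir$ by a segment, and continue horizontally to $\Gamma_-$. On the first segment the direction has argument close to $0$. The eigenvalues are approximately $2c$ and $1/(2c)$, with arguments close to $\pi$. So $m_+<0$ there. On the horizontal part $m_+\le0$.

By Proposition~\ref{Papproach}, $Z-\tilde Z=o(1)$ at $-2X$. Comparison shows that $Z$ continues along these paths, and that $Z-\tilde Z$ is exponentially small in $1/h$ on their horizontal parts. It remains so for a small fixed distance beyond $\Gamma_-$. The paths sweep out a simply connected region and meet only at their starting point, so they define a holomorphic function.

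ii) Along $\Gamma_+$, for $|r|\le Y+1$, the linearization at $\tilde Z$ has a uniformly bounded right inverse by (L2). The remaining terms are the residual \eqref{quasi} and terms at least quadratic in $Z^+-\tilde Z$. The contraction principle gives a solution $Z^+=\tilde Z+O(e^{-c_0/h})$ along this arc.

Continue it horizontally in both directions. To the right $\re c\le0$. To the left $\re c\ge0$ as far as $\Gamma_-$. In both cases $m_+\le0$ in the direction of travel. So $Z^+-\tilde Z$ stays exponentially small, again up to a small fixed distance beyond $\Gamma_-$.
\end{proof}

\section{Silence below the threshold}\label{S4}

\begin{theorem}[Lower bound on the amplitude]\label{T1}
Let $0<b<1$ and $\mu>0$, and let $\delta_0=\delta_0(a,b)$ be as above.

i) For each $\eta_0<\eta_*$ there is $\eps_0>0$ such that, if
\[
0<\eps\le\eps_0,\qquad0<\delta\le\delta_0,\qquad0\le E\sqrt{b^2+\delta^2}\le\mu+\eta_0\se,
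\]
then every solution of \eqref{fhn} eventually satisfies $x\le-1+\se$. In particular, it fires only finitely many spikes.

ii) Fix $\eta\in(\eta_*,1]$ and $s_1<s_\eta$, and let $R=\mu+\eta\se$. For small $\eps$ and all $0<\delta\le\delta_0$, every solution eventually has no spikes at phases $\theta\in[-\pi,\ell s_1]$ modulo $2\pi$.
\end{theorem}

\begin{proof}
i) We show that settled solutions satisfy $u\le\se$ on $[-\pi,\pi]$. If $R\le\mu-K\se$, this follows from Proposition~\ref{Ptrap}. Otherwise, suppose that it fails along a sequence \eqref{seq} with limit $\eta\le\eta_0$. It is enough to prove that
\begin{equation}\label{goal}
Z=Z_0+o(1)\quad\text{on }[-X_0,X_0].
\end{equation}
Indeed, \eqref{goal} gives $U\le\eta+o(1)<1$ on this interval. It also puts the solution back in $\W$ at $s=X_0$, so the solution lies in $\W$ for $\ell X_0\le|\theta|\le\pi$.

If $\eta\le0$, then $m_+\le0$ on the whole real axis. Comparison with $\tilde Z$, started at $-X_0-1$, gives \eqref{goal}.

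Let $\eta>0$. By Proposition~\ref{Pconst} we can choose $Y>X_0+1$ such that
\[
I_Y:=\int_0^Y\big(\sqrt{1+q^2}-q\big)\,dr>\Lambda(\sqrt\eta).
\]
Proposition~\ref{Ptwo} gives \eqref{goal} on $[-X_0,-\sqrt\eta]$. It also shows that $D=Z-Z^+$ is $o(1)$ along $\Gamma_-$ for $|r|\le Y$. So $D$ solves a homogeneous linear equation to which (L2) applies. Since $q$ is odd, \eqref{rates} gives $\int_0^Ym_+\,dr=-\int_{-Y}^0m_-\,dr=I_Y$. Therefore
\begin{equation}\label{small}
|D(-\sqrt\eta)|\le\exp\big(-(I_Y-o(1))/h\big).
\end{equation}
Now compare $Z$ with $Z^+$ along the real axis. Because $\eta<1$, we have $m_+=c(s)$ on $[-\sqrt\eta,\sqrt\eta]$, and $m_+<0$ beyond it. The total growth is at most $\exp((\Lambda(\sqrt\eta)+o(1))/h)$. So $D$ remains exponentially small up to $X_0$, which proves \eqref{goal}.

ii) We may assume $s_1>-\sqrt\eta$. Choose $Y$ with $I_Y>\Lambda(s_1)$, and stop the same argument at $s_1$.
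\end{proof}

\begin{remark}
For $0<\eta<\eta_*$, the input takes a slow time of order $\eps^{1/4}/\delta$ to pass from the folded node to the folded saddle. When $\delta\ll\eps^{1/4}$, this leaves time for arbitrarily many relaxation oscillations. Theorem~\ref{T1} shows that, after a transient, none occurs.
\end{remark}

\section{Bursting above the threshold}\label{S5}

For $\eta>\eta_*$, the bound \eqref{small} no longer prevents firing. To prove that the solution does fire, we must exclude the possibility that the exponentially small mismatch is much smaller than this bound.

\begin{theorem}[Optimality]\label{T2}
Let $a,b,\delta_0$ be as in Theorem~\ref{T1}. Fix $\eta>\eta_*$ and a compact interval $J\subset(s_\eta,\sqrt\eta)$, and let $R=\mu+\eta\se$. There is $T>0$ with the following property.

Call $(\eps,\delta)$ \emph{regular} if every solution, from some time on, spikes in every open slow-time interval of length $T$ on which $\theta\in\ell J$ modulo $2\pi$. Then the relative outer measure of the non-regular pairs in the box
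\[
\mathcal B=[\eps_1/2,\eps_1]\times[\delta_1/2,\delta_1]
\]
tends to zero as $\eps_1\to0$, uniformly in $\delta_1\in(0,\delta_0]$.

For a regular pair, every solution eventually fires at least $\lfloor\ell|J|/(T\delta)\rfloor$ spikes in each period.
\end{theorem}

The spike count in the last sentence is a constant multiple of $\eps^{5/4}/\omega$, rounded down. Taking $\delta_1=\sqrt{\eps_1}$ shows that Theorem~\ref{T1}(i) is false for every $\eta_0>\eta_*$. If $\eta\le1$ and $\delta\ll\eps^{1/4}$, the two theorems also place the first spike of the burst at $\theta=\ell(s_\eta+o(1))$, outside a set of vanishing relative measure. Here
\[
\tfrac23\eta^{3/2}+\eta s_\eta-\tfrac13s_\eta^3=I(\eta).
\]

The proof has three steps. A gap in the spike train forces the solution to be close to $Z_0$. This makes a high-order Taylor coefficient of $\tilde u$ extremely small. That coefficient is rarely so small. Throughout, $\eta$ and $J$ are fixed.

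\subsection{Gaps in the spike train}

\begin{proposition}\label{Pgap}
There is $T>0$ with the following property. Suppose that, along a sequence \eqref{seq}, a settled solution has no spike in a slow-time interval of length $T$ on which $s\in J$. Then, along a subsequence, $Z(s_j)-Z_0(s_j)\to0$ at points $s_j$ that converge to a point of $J$.
\end{proposition}

\begin{proof}
On $J$ we have $\kappa\se\le g\le(\eta+1)\se$ for some $\kappa>0$. Let $u_1=K_1\se$, with $K_1=2(\eta+1)/(1-b)$. For $|u|\le M$ and $u\notin(0,u_1)$,
\[
|u-\se|\ge\se,\qquad\frac{Q(u)-g}{u-\se}\ge\kappa_1>0,\qquad\Big|\frac{p(u)}{u-\se}\Big|\le C,
\]
with constants independent of $j$.

Suppose that $u\notin(0,u_1)$ on a time interval of length greater than two. Its first and last unit subintervals contain points with $|w|\le2M$. Divide \eqref{w} by $u-\se$ and integrate between these points. We have
\[
\int\frac{\eps w'\,d\tau}{u-\se}=\Big[\frac{\eps w}{u-\se}\Big]+\int\frac{\eps w^2\,d\tau}{(u-\se)^2}\ge-4M\se,
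\qquad\Big|\int\frac{p\,du}{u-\se}\Big|\le2MC .
\]
So the length of the interval is less than a constant $T_1$. Put $T=2T_1+3$.

The solution visits the strip $0<u<u_1$ at two times that are more than one unit apart and more than one unit before the end of the gap. Between them there is a point with $0\le u\le u_1$ and $w\ge-5$. Otherwise the solution would leave the strip through $u=0$ within time $u_1/5$ and could not return.

Next, any point with $0\le u\le\frac12$ and $w\ge5$ leads to a spike within one time unit. To see this, note that while $w\ge2$ and $0\le u\le2$,
\[
\eps\frac{dw}{du}=-p+\frac{g-Q}{w}\ge\frac32u-u^2-\eps b .
\]
The integral of $\frac32u-u^2$ from a point of $[0,\frac12]$ to any larger point of $[0,2]$ is nonnegative. So $w\ge3$ until $u=2$.

At the point found above we therefore have $Z\in[0,K_1]\times[-5,5]$. Pass to a limit, with $s\to s_*\in J$. If the limiting value of $w$ were at least $\frac12$, Proposition~\ref{Pfrozen} would bring the solution into $0<u<\frac12$, $w>5$ within slow time $O(\se)$, and a spike would follow. So the limiting value is less than $\frac12$, and the frozen orbit tends to $Z_0(s_*)$ in backward time. A diagonal argument gives the points $s_j$.
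\end{proof}

\subsection{A gap makes a Taylor coefficient small}

Apply Proposition~\ref{Ppoly} with $\eta_1=\eta$. For a constant $L\ge4$ and a box $\mathcal B$, set
\[
\rho=L\eps_1^{1/4},\qquad N=\Big\lfloor\frac{\alpha}{\delta_1\rho}\Big\rfloor,\qquad\Psi(\nu,\delta)=\rho^{N-2}\,\tilde u_N(\nu,\delta).
\]
Here $\tilde u_N$ is the coefficient of $\theta^N$ in $\tilde u$. For $|\nu|<\rho^2$ and $|\delta|\le\delta_1$, the function $\Psi$ is holomorphic in $\nu$ and bounded by $B_0$. For fixed $L$, we have $N\to\infty$ as $\eps_1\to0$, uniformly in $\delta_1\le\delta_0$.

\begin{proposition}\label{Pupper}
There is $\beta_1>0$, independent of $L$, with the following property. For each $L$, all sufficiently small $\eps_1$ and all $\delta_1\le\delta_0$, every non-regular pair in $\mathcal B$ satisfies
\[
|\Psi(\se,\delta)|\le e^{-\beta_1LN}.
\]
\end{proposition}

\begin{proof}
Define $\beta>0$ by $3\beta=\Lambda(\min J)-I(\eta)$, and let $\beta_1=\beta\sqrt{2/\mu}/\alpha$. Since $h\le\sqrt{\mu/2}\,\delta_1\rho/L$, we have
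\begin{equation}\label{hN}
\beta/h\ge\beta_1LN .
\end{equation}
Fix $L$. Then fix $Y>1+\sqrt\eta$ so large that $\vartheta:=2\rho/(\ell Y)\le\min(\frac12,e^{-2\beta_1L})$ throughout $\mathcal B$. It suffices to prove the inequality for large $j$ along a subsequence of any sequence of non-regular pairs with $\eps_1\to0$. Each such pair has a settled solution $Z$ to which Proposition~\ref{Pgap} applies.

\emph{The two solutions nearly agree.} Let $Z^+$ be given by Proposition~\ref{Ptwo}, and let $D=Z-Z^+$. Then $D(s_j)=o(1)$. Backward along the real axis, $m_+=-\min\re\lambda$. Comparison gives
\[
|D(-\sqrt\eta)|\le\exp\big(-(\Lambda(\min J)-o(1))/h\big).
\]
Moving away from the real axis along $\Gamma_-$, in either direction, the largest rate is $\sqrt{1+q^2}-|q|$ by \eqref{rates}. Its integral is less than $I(\eta)$, whatever the value of $Y$. Hence $|D|\le e^{-(3\beta-o(1))/h}$ on $\Gamma_-\cap\Omega_-$. By Gronwall's inequality, $|D|\le e^{-2\beta/h}$ in a small fixed neighborhood of this arc.

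\emph{Gluing.} Orient $\Gamma_-$ upward, and let
\[
\mathcal C(s)=\frac1{2\pi i}\int_{\Gamma_-\cap\{|z|\le Y\}}\frac{U(z)-U^+(z)}{z-s}\,dz .
\]
Define $\hat U=U-\mathcal C$ to the left of $\Gamma_-$, and $\hat U=U^+-\mathcal C$ to its right. By the Plemelj formula, $\hat U$ is holomorphic in $|s|<Y$. For $|s|\le Y/2$, the contour can be moved to a fixed distance from $s$. So $\mathcal C$ and its first two derivatives are $O(e^{-2\beta/h})$ there, on either side of the curve.

It follows that $\hat u(\theta)=\se\,\hat U(\theta/\ell)$ is holomorphic for $|\theta|\le\ell Y/2$, where it satisfies
\[
\hat u=\eta\se-\tfrac12\mu\theta^2+o(\se),\qquad\hat u-\Sop\hat u=O(\se\,e^{-2\beta/h}).
\]

\emph{Comparison of coefficients.} We have $\se\le\rho^2$ and $\vartheta\le\frac12$. Cauchy's estimates therefore give $\|\hat u\|\le B_0\rho^2$, and
\[
\|(1-\Pi_{N-1})\hat u\|\le C\rho^2\vartheta^N,\qquad\|\hat u-\Sop\hat u\|\le C\rho^2e^{-2\beta/h}.
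\]
Since $\Pi_N\Sop$ is a contraction with constant $\frac12$,
\[
\|\hat u-\tilde u\|\le2\|\hat u-\Pi_N\Sop\hat u\|\le2\|(1-\Pi_N)\hat u\|+2\|\hat u-\Sop\hat u\| .
\]
Together with \eqref{hN}, this yields $|\Psi|\le C(\vartheta^N+e^{-2\beta/h})\le Ce^{-2\beta_1LN}$. The constant does not depend on $j$, and $N\to\infty$.
\end{proof}

\subsection{The coefficient is rarely small}

At $\nu=0$, the coefficients of $\tilde u$ are those of the formal center manifold of the folded saddle-node. The divergence of such series is studied in \cite{KrSz}. We use their polynomial dependence on a parameter, an idea due to Ilyashenko \cite{Il} and P\'erez-Marco \cite{PM}.

\begin{proposition}\label{Plower}
For each $\kappa\in(0,1)$ there is $C_\kappa$, independent of $L$, with the following property. For each $L\ge4$, all sufficiently small $\eps_1$ and all $\delta_1\le\delta_0$,
\[
|\Psi(\se,\delta)|\ge L^{-C_\kappa N}
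\]
on $\mathcal B$, outside a set of relative measure at most $12\kappa$.
\end{proposition}

\begin{proof}
Let $\nu=0$. Then $\Sop$ preserves the series that are $O(\theta^2)$, so $\tilde u_0=\tilde u_1=0$. For $2\le n\le N$,
\[
\tilde u_n=[\mu(\cos\theta-1)]_n+b[F(\tilde u)]_n+(n+1)\delta\,[F(\tilde u)]_{n+1},
\]
where brackets denote Taylor coefficients. The right-hand side involves only $\tilde u_2,\dots,\tilde u_{n-1}$. By induction, $\tilde u_n$ is a polynomial in $\delta$ of degree $n-2$. Its leading coefficient is $(-1)^{n-1}\gamma_n$, where
\[
\gamma_2=\frac\mu2,\qquad\gamma_n=(n+1)\sum_{i=2}^{n-1}\gamma_i\gamma_{n+1-i}\ge(n+1)\gamma_2\gamma_{n-1}.
\]
Thus $\gamma_N\ge(\mu/2)^{N-1}(N+1)!/6$.

Apply Cartan's lemma (C1) with $H=\kappa\delta_1$, and use $\delta_1\rho>\alpha/(N+1)$. Outside a set of $\delta$ of length at most $4\kappa\delta_1$,
\[
|\Psi(0,\delta)|\ge\gamma_N(\kappa\delta_1\rho/e)^{N-2}\ge e^{-C_1N}.
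\]
The constant $C_1$ depends only on $\kappa$, $\alpha$ and $\mu$.

Fix such a $\delta$. Apply (C2) to $\Psi(\cdot,\delta)/\Psi(0,\delta)$, with $\varrho=\rho^2/(4e)\ge\sqrt{\eps_1}$ and $\sigma=\kappa/L^2$. Outside a set of $\nu\in[0,\sqrt{\eps_1}]$ of length at most $8\sigma\varrho\le\kappa\sqrt{\eps_1}$,
\[
\log|\Psi(\nu,\delta)|\ge-C_1N-\Big(2+\log\frac{3eL^2}{2\kappa}\Big)(\log B_0+C_1N)\ge-C_\kappa N\log L .
\]
The excluded values of $\delta$ and of $\eps=\nu^2$ have relative measure at most $8\kappa$ and $4\kappa$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Take $T$ from Proposition~\ref{Pgap}. Given $\kappa$, choose $L$ with $\beta_1L>C_\kappa\log L$. For small $\eps_1$, Proposition~\ref{Pupper} places every non-regular pair in the exceptional set of Proposition~\ref{Plower}. That set has relative measure at most $12\kappa$, and $\kappa$ is arbitrary. The spike count follows because the phase takes slow time $\ell|J|/\delta$ to cross $\ell J$.
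\end{proof}

\section{Discussion}\label{S6}

For $\omega\ll\eps^{5/4}$, and in the sense of Theorems~\ref{T1} and~\ref{T2}, bursting begins at
\[
E=\frac{\mu+(\eta_*+o(1))\se}{\sqrt{b^2+\delta^2}} .
\]
The leading term is the folded saddle-node curve of \cite{MCA}. The correction persists as $\omega\to0$, although the equilibrium under constant input loses stability already at $\eta=O(\se)$. For any fixed $m$, the transition from no spikes to at least $m$ spikes occurs at this same value $\eta_*$.

The constant has a simple meaning. For $0<\eta<1$, the frozen equilibrium at the peak of the input has eigenvalues $\se\,(\eta\pm i\sqrt{1-\eta^2}+o(1))$ in the original time. Firing begins when they have turned to an angle $\arccos\eta_*\approx49^\circ$ from the positive real axis, well after they cross the imaginary axis.

Our results have several limits. The constants $\delta_0$ and $\eps_0$ are not explicit, and we make no quantitative claim at $\eps=0.08$, where \cite{MCA} shows spikes already at $\eta\approx0.6$. Theorem~\ref{T2} guarantees no spike when $\delta\gg\eps^{1/4}$. It also allows an exceptional set of parameters, which we expect, but have not proved, to be empty when $\delta\ll\eps^{1/4}$. Finally, the proofs use the analyticity of the input and do not cover noise. Since \eqref{star} comes only from the local system \eqref{frozen}, it is natural to ask whether the same constant governs the forced Morris--Lecar model simulated in \cite{MCA}.

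\section{Appendix}

\subsection{Linear estimates along an arc}

Let $\gamma:[r_0,r_1]\to\mathbb C$ be a smooth arc, and let $B=(d\gamma/dr)A(\gamma)$. Consider
\[
h\,\frac{dD}{dr}=(B(r)+o(1))D+f(r),
\]
where the $o(1)$ term is continuous and uniformly small. The following estimates are standard; see \cite{Coppel} for the general theory.

\smallskip
\textbf{(L1)} For each $\kappa>0$ and all large $j$, the homogeneous solution operator from $r_2$ to $r\ge r_2$ has norm at most $C_\kappa\exp\big(h^{-1}\int_{r_2}^r(m_++\kappa)\big)$.

\smallskip
\textbf{(L2)} Suppose that $m_-<0<m_+$ on $[r_0,r_1]$. Then there is a solution, depending linearly on $f$, with $\sup|D|\le C\sup|f|$. Every homogeneous solution satisfies
\[
|D(r)|\le e^{o(1)/h}\Big(e^{h^{-1}\int_{r_0}^rm_-}|D(r_0)|+e^{-h^{-1}\int_r^{r_1}m_+}|D(r_1)|\Big).
\]

For (L1), choose a smooth function $m$ with $m_+<m<m_++\kappa$. Solve $(B-m)^*G+G(B-m)=-\mathrm{Id}$ for a smooth positive definite matrix $G(r)$. For large $j$, the quantity $D^*GD$ grows at rate at most $2m/h$.

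For (L2), diagonalize $B$ smoothly, which changes the equation by $O(h)$. Integrate the stable component $D_-$ forward from $r_0$ and the unstable component $D_+$ backward from $r_1$. A Neumann series absorbs the $o(1)$ term and gives the first claim. For homogeneous solutions, the cone $|D_+|\ge|D_-|$ is forward invariant, and in it $|D_+|$ grows at rate $(m_++o(1))/h$. The opposite cone has the corresponding property in backward time. This gives the second claim.

\smallskip
Suppose now that one function is $Z_0+o(1)$ and solves \eqref{scaled} along $\gamma$ up to an error $f$, and that a second is an exact solution. Their difference satisfies an equation of the above form for as long as it is $o(1)$. Whenever (L1) and variation of constants give a bound that is $o(1)$ on the whole arc, continuity shows that the exact solution exists there and obeys this bound. The estimates are uniform over the compact families of arcs used in Proposition~\ref{Ptwo}.

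\subsection{Cartan's estimates}

We use the following two results from \cite[Chapter I, Theorems 10 and 11]{Levin}.

\smallskip
\textbf{(C1)} For any $H>0$, a monic polynomial of degree $n$ has modulus at least $(H/e)^n$ outside a family of discs whose radii sum to at most $2H$.

\smallskip
\textbf{(C2)} Let $f$ be holomorphic for $|z|\le2e\varrho$, with $f(0)=1$, and let $0<\sigma<3e/2$. Then
\[
\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\sigma}\Big)\log\max_{|z_1|=2e\varrho}|f(z_1)|
\]
for $|z|\le\varrho$, outside a family of discs whose radii sum to at most $4\sigma\varrho$.

\end{document}
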